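\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\bO}{\mathbf O}
\newcommand{\bU}{\mathbf U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{\LARGE \bf The tracking capacity of collective Gaussian hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ independent agents that follow one stationary Gaussian hidden Markov model and are observed through unlabeled snapshots. Collective inference treats such agents as indistinguishable, whereas multi-target tracking tries to run a Kalman filter for each of them. We prove that the two regimes are separated by $M^\star=\sqrt{\det S_0/\det S}$, where $S_0$ is the output covariance and $S$ is the Kalman innovation covariance. Above $M^\star$, the entire infinite record barely improves the estimate of an agent's state obtained from its current measurement alone. Below $M^\star$, the unlabeled record reproduces the agent's own Kalman prediction, although no label is ever revealed. These bounds are non-asymptotic and involve neither the state dimension nor the mixing time. Under an aperiodicity condition, the agent's track and state estimate are recovered as well. A threshold of the same form determines when the collective Gaussian forward-backward algorithm agrees with exact Bayesian inference.
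\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

The Kalman filter estimates the state of a linear Gaussian system by combining the measurements that this system has produced over time. For a population of such systems, it can be used only if one knows which measurements belong together. In crowd monitoring, particle imaging and anonymized data release, each time step provides just an unordered set of measurements.

There are two ways to handle such data. Multi-target tracking tries to restore the missing association~\cite{BarFor88}. Collective inference gives it up and estimates the distribution of the population~\cite{SheDie11,SinHaa20}. For Gaussian hidden Markov models (GHMMs), Singh and Chen~\cite{SinChe21} derived the collective Gaussian forward-backward (CGFB) algorithm, observed that it is the Kalman filter for one agent, and compared it numerically with $M$ Kalman filters that know the labels. Kim et al.~\cite{KimTag20} argue informally that association helps in small populations and may offer little in large ones. This leaves a basic question: for a given system, how many agents does it take for them to become indistinguishable? The answer also matters for privacy, because an observer may keep collecting snapshots indefinitely.

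Much is known for two snapshots. The error of single-scan association, with correct past tracks given, depends on the number of targets per innovation volume~\cite{MorCha92}. Planted matching models~\cite{CheKro10} have recovery thresholds that compare $\log M$ with a mutual information~\cite{DaiCul19,KunNil21,WanWu22}, and Kunisky and Niles-Weed~\cite{KunNil21} ask what can be gained by processing many frames together. Two recent papers are closest to ours. Wee et al.~\cite{WeeYan26} prove an all-or-nothing transition for two views of a high-dimensional point cloud and show that further views lower the threshold. Wang and Hu~\cite{WanHu26} show that recovery from finitely many views is governed by the shared information, a minimum over partitions of the views. For a long stationary sequence, the value of the finest partition tends to the threshold found here. Separately, mixtures over permutations have been compared with their mean-field approximations in~\cite{HarLiu20,HanNil24,DuaLyu26}.

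Filtering raises a different difficulty, since the population is fixed and the record is infinite. A converse must exclude the accumulation of weak evidence over unboundedly many frames. An achievability proof has no labeled frame to start from, and association errors recur forever and may corrupt a filter with long memory.

In this paper, we determine the threshold for every stationary GHMM. We call it the \emph{tracking capacity}. It is computed from one Lyapunov equation and one Riccati equation. Above it, an infinite two-sided record is almost useless for following an individual. Below it, the exact Bayesian filter recovers the individual Kalman predictions, with no assumption on the memory of the system. The second statement rests on two facts: past labels carry little information about the next snapshot, and two well-separated families of predictions that explain the same snapshot must nearly coincide. We also locate the population size at which CGFB becomes a valid approximation of the exact posterior.

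Section~\ref{sec:background} describes the model and Section~\ref{sec:main} states the capacity theorems. Section~\ref{sec:cgfb} treats the CGFB algorithm, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:background}

Logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information, $H$ and $h$ for discrete and differential entropy, $\KL$ for relative entropy, $\TV$ for total variation distance, and $\|\cdot\|$ for the operator norm. Estimators may be randomized.

\subsection{Gaussian Hidden Markov Models}

Each agent obeys
\begin{equation}\label{eq:model}
X_{t+1}=AX_t+W_t,\qquad O_t=CX_t+V_t\in\mathbb R^d ,
\end{equation}
with independent noises $W_t\sim\cN(0,Q)$ and $V_t\sim\cN(0,R)$, where $R\succ0$. Unless stated otherwise, $A$ is stable and the process is stationary on $t\in\mathbb Z$. The matrices $\Pi=\Cov(X_0)$ and $P=\Cov(X_0\mid O_{<0})$ solve
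\[
\Pi=A\Pi A^T+Q,\qquad P=APA^T-APC^T(CPC^T+R)^{-1}CPA^T+Q .
\]
The output covariance, innovation covariance and Kalman gain are
\[
S_0=C\Pi C^T+R,\qquad S=CPC^T+R,\qquad K=PC^TS^{-1}.
\]
Let $z_t=\E[O_t\mid O_{<t}]$ be the Kalman prediction. The innovations $e_t=S^{-1/2}(O_t-z_t)$ are independent standard Gaussian vectors, and
\begin{equation}\label{eq:wold}
S^{-1/2}z_t=\sum_{k\ge1}G_ke_{t-k},\qquad G_k=S^{-1/2}CA^kKS^{1/2}.
\end{equation}
Put $\Sigma_L=\Cov(X_0\mid O_{-L:0})$. Thus $\Sigma_0$ is the error covariance from a single measurement and $\Sigma_\infty$ is that of the Kalman filter.

\subsection{Collective Hidden Markov Models}

Consider $M$ independent copies $(X^{(m)},O^{(m)})$ of \eqref{eq:model}. The labeled measurements are $\bO_t=(O_t^{(1)},\dots,O_t^{(M)})$. The observer receives only the unordered \emph{snapshots}
\[
Y_t=\{O_t^{(1)},\dots,O_t^{(M)}\},
\]
and $Y=(Y_t)_{t\in\mathbb Z}$ is the whole record. To test whether individuals can be followed, we mark one point of $Y_0$ and ask about the agent that produced it. By symmetry we take this to be agent 1 and drop its superscript. The optimal filtering and smoothing errors are
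\[
\mathsf E^{f}=\E\,\Cov(X_0\mid O_0,Y_{\le0}),\qquad \mathsf E^{s}=\E\,\Cov(X_0\mid O_0,Y).
\]
They satisfy $\Sigma_\infty\preceq\mathsf E^f\preceq\Sigma_0$ and $\mathsf E^s\preceq\mathsf E^f$.

\subsection{Collective Gaussian Forward-Backward Algorithm}

Let $p$ be the law of a GHMM on times $1,\dots,T$. The CGFB algorithm~\cite{SinChe21} takes nondegenerate Gaussian aggregate observations $y_t=\cN(\hat\mu_t,\hat P_t)$ as input. Its fixed point is the Gaussian law
\begin{equation}\label{eq:pstar}
p^*(\mathbf x,\mathbf o)\propto p(\mathbf x,\mathbf o)\prod_{t=1}^T\frac{y_t(o_t)}{\xi_t(o_t)}
\end{equation}
under which $O_t\sim y_t$ for every $t$, where $\xi_t$ are the downward messages. Among laws with these marginals, $p^*$ minimizes $\KL(\cdot\,\|\,p)$~\cite{SinHaa20}. The algorithm returns the state marginals of $p^*$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}
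\label{sec:main}

Define the tracking capacity $M^\star$ and the dispersion $\cV$ by
\begin{equation}\label{eq:capacity}
M^\star=\sqrt{\frac{\det S_0}{\det S}},\qquad \cI=\log M^\star=I(O_0;O_{<0}),\qquad \cV=d-\tr(S_0^{-1}S).
\end{equation}
If $\rho_1,\dots,\rho_d$ are the canonical correlations between $O_0$ and $O_{<0}$, then $\cI=-\frac12\sum_j\log(1-\rho_j^2)$ and $\cV=\sum_j\rho_j^2\le\min(d,2\cI)$. For $M\ne M^\star$, our bounds are expressed through
\begin{equation}\label{eq:theta}
\Delta=|\log M-\cI|,\qquad \theta=\theta(\Delta,\cV)=\Big(1+\frac{\cV}{\Delta}\Big)\exp\Big(-\frac{\Delta^2}{4(\cV+\Delta)}\Big).
\end{equation}
Along any sequence of models, $\theta\to0$ as soon as $\Delta\gg1+\sqrt{\cV\log(2+\cV)}$. For large capacity, the transition therefore occurs at $\log M=\cI$ within a window of order at most $\sqrt{\cI\log\cI}$. If $d$ is bounded, then $\theta\to0$ whenever $M/M^\star$ tends to $0$ or to $\infty$.

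\subsection{Above Capacity: The Agents Are Indistinguishable}

\begin{thm}\label{thm:above}
If $M>M^\star$, the following hold.

(a) $\mathsf E^s\succeq(1-24\theta)\Sigma_0$. More generally, every scalar $Z$ in the closed linear span of the marked agent's trajectory satisfies
\[
\E\,\Var(Z\mid O_0,Y)\ge(1-24\theta)\Var(Z\mid O_0).
\]

(b) Every measurable $f=f(O_{\le0})$ with values in $[0,1]$ satisfies
\[
\E\big(\E[f\mid O_0,Y]-\E[f\mid O_0]\big)^2\le14\theta .
\]

(c) For every $k\ge1$, any estimator based on $(O_0,Y)$ equals $O_{-k}$ with probability at most $8\sqrt\theta$.

(d) $\frac1M I(Y_0;Y_{<0})\le4\theta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:above}.
\end{proof}

The observer in Theorem~\ref{thm:above} knows the model, sees all past and future snapshots, and has unlimited computing power. The statement concerns individuals. The record may still be informative about population statistics.

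\subsection{Below Capacity: The Kalman Filters Are Recovered}

For $k\ge1$, put
\[
g_k=\frac{\|G_k\|}{1+\sum_{j=1}^{k-1}\|G_j\|}.
\]
This measures how much the current prediction depends on the innovation $k$ steps earlier.

\begin{thm}\label{thm:below}
If $M<M^\star$, the following hold for estimators based on $(O_0,Y_{\le0})$.

(a) There is an estimator $\hat z$ of the marked agent's Kalman prediction with
\[
\E\min\big\{1,\,|S^{-1/2}(\hat z-z_0)|\big\}\le48\sqrt\theta .
\]

(b) If $G_k\neq0$, there is an estimator that equals $O_{-k}$ except with probability at most
\[
\eta_k=2^k\,(71+1/g_k)\,\theta^{1/4}.
\]

(c) If $O_{-1}$ can be identified with error probability at most $\eta$, for instance $\eta=\eta_1$, then for every $L\ge1$
\[
0\preceq\mathsf E^f-\Sigma_\infty\preceq2(\Sigma_L-\Sigma_\infty)+10\sqrt{L\eta}\;\Sigma_0 .
\]

(d) $0\le\frac1MI(Y_0;Y_{<0})-\big(\cI-\frac1M\log M!\big)\le2\theta$.
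\end{thm}
\begin{proof}
See Appendix~\ref{app:below}.
\end{proof}

The norm in (a) is the full Euclidean norm, with no normalization by the dimension. For comparison, above capacity Theorem~\ref{thm:above}(a) gives $\E|S^{-1/2}(\hat z-z_0)|^2\ge(1-24\theta)\cV$ for every estimator. Part (a) needs no condition on the model, and $z_0$ may depend on far more measurements than can be linked without error. Some condition on $G_k$ is needed in (b), as Corollary~\ref{cor:copies} will show.

\begin{rem}\label{rem:general}
Part (a) extends to finite records and to nonlinear, non-Gaussian and time-varying agents. Suppose that $O_{1:T}$ has a density and each $I(O_t;O_{1:t-1})$ is finite, and put
\[
\bar\varepsilon=\frac1T\sum_{t=1}^T\E\log\Big(1+\frac{M\,p(O_t)}{p(O_t\mid O_{1:t-1})}\Big).
\]
Then $p(\cdot\mid O_{1:t-1})$ can be estimated from $(O_t,Y_{1:t})$ with expected total variation error at most $24\bar\varepsilon+12\sqrt{\bar\varepsilon/2}$, on average over $t\le T$. The proof is at the end of Appendix~\ref{app:below}.
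\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connections to the CGFB Algorithm}
\label{sec:cgfb}

Collective inference is usually justified by a large deviation limit in which $M\to\infty$ with the model and horizon fixed. We now determine how large $M$ has to be. In this section the model need not be stable or stationary.

Fix aggregates $y_1,\dots,y_T$, which need not agree with the model $p$. So that the data carry only these aggregates, let $Y_t$ consist of $M$ samples from $y_t$, all $MT$ samples being independent. Compute the exact posterior of the $M$ trajectories under $p$, by summing over all associations, and draw one trajectory from it. Let $\nu$ be the law of this trajectory, averaged over the data. CGFB approximates $\nu$ by the law $p^*$ in \eqref{eq:pstar}.

Choose coordinates in which every $y_t$ is standard Gaussian. Let $\Gamma$ be the covariance of $O_{1:T}$ under $p^*$, and put $\kappa=\max(\|\Gamma\|,\|\Gamma^{-1}\|)$. Let $\cI_t=I(O_t;O_{1:t-1})$ under $p^*$, with maximum $\cI_{\max}$ and average $\bar\cI$ over $t\le T$.

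\begin{thm}\label{thm:cgfb}
(a) If $\log M>\cI_{\max}$ and $\theta=\theta(\log M-\cI_{\max},2\cI_{\max})$, then
\[
\frac1T\KL(\nu\|p^*)\le\sqrt{8\kappa d\theta}+4\kappa\theta .
\]
(b) If $\log M<\bar\cI$, then
\[
\frac1T\KL(\nu\|p^*)\ge\frac{(\bar\cI-\log M)^2}{4\kappa\bar\cI}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:cgfb}.
\end{proof}

Suppose that $\kappa$ is bounded, $\cI_{\max}\sim\bar\cI\to\infty$ and $\log d=o(\bar\cI)$. For fixed $c>0$, the error per step in the path law then tends to zero if $\log M\ge(1+c)\bar\cI$ and to infinity if $\log M\le(1-c)\bar\cI$. The required population is thus set by the capacity of the fitted model $p^*$, and the horizon does not enter.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

The transition is easiest to describe when each agent carries many independent features.

\begin{cor}\label{cor:copies}
Fix a stationary GHMM with $\cI>0$, and let $k_0=\gcd\{k:G_k\ne0\}$. Let each agent consist of $n$ independent copies of this model, let $M=\lceil e^{n\varrho}\rceil$ with $\varrho>0$, and let $n\to\infty$.

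(a) If $\varrho>\cI$, then $\|\mathsf E^s-\Sigma_0\|\to0$, and the best probability of identifying $O_{-1}$ tends to zero.

(b) If $\varrho<\cI$ and $k_0=1$, then $\|\mathsf E^f-\Sigma_\infty\|\to0$, and that probability tends to one.

(c) If $k_0>1$, that probability is $1/M$ for every $M$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:copies}.
\end{proof}

For instance, take $O_t=w_t+w_{t-1}+V_t$, with scalar white noise $w_t$ of unit variance and state $(w_t,w_{t-1})$. Here $S_0=2+R$, $S=(2+R+\sqrt{R^2+4R})/2$ and $k_0=1$. As $R\to0$, we have $\cI\to\frac12\log2$, while $I(O_0;O_{-1})\to\frac12\log\frac43$. With $n$ copies and small $R$, two snapshots can be matched only for about $(4/3)^{n/2}$ agents~\cite{DaiCul19,WanWu22}. The whole record allows about $2^{n/2}$ agents to be tracked. A population can therefore be too large for any pair of frames to be matched and still be trackable.

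At the other extreme, the system simulated in~\cite{SinChe21} has $C\Pi C^T/R<0.02$. Since $S\ge R$, its capacity is below $1.01$, so every population of two or more agents exceeds it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We showed that $\sqrt{\det S_0/\det S}$ is the population size at which unlabeled measurements stop supporting individual Kalman filters, and that an infinite record does not move this limit. The same formula, applied to the fitted model, tells when CGFB matches the exact posterior. The estimators below capacity use a draw from the exact posterior, and we do not give an efficient algorithm for them. The behavior inside the transition window also remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Preliminary Lemmas}
\label{app:lemmas}

We use three standard facts about a law $\mu$ and a product law $\gamma=\gamma_1\otimes\dots\otimes\gamma_M$.
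\begin{itemize}
\item \emph{Superadditivity:} the marginals of $\mu$ satisfy $\sum_m\KL(\mu_m\|\gamma_m)\le\KL(\mu\|\gamma)$.
\item \emph{Marton's inequality}~\cite{Mar86}: there is a coupling of $\mu$ and $\gamma$ in which the expected fraction of unequal coordinates is at most $\sqrt{\KL(\mu\|\gamma)/(2M)}$.
\item \emph{Talagrand's inequality}~\cite{Tal96}: if $\gamma$ is standard Gaussian, there is a coupling with mean squared distance at most $2\KL(\mu\|\gamma)$.
\end{itemize}

The first lemma concerns one snapshot. Its proof exposes a matching one edge at a time, as in~\cite{Rad97}, and uses the contrastive bound of~\cite{OorLi18} and the random coding bound of~\cite{PolPoo10}. Let $(U,O)$ be a pair with $I(U;O)<\infty$ and with $O$ atomless. Put
\[
\iota=\iota(U,O)=\log\frac{p(O\mid U)}{p(O)},\qquad
\varepsilon=\E\log(1+Me^{-\iota}),\qquad
\delta=\E\int_0^1\log\Big(1+\frac{e^{\iota}}{Mu}\Big)du .
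\]

\begin{lem}\label{lem:one}
Let $(U^{(m)},O^{(m)})_{m\le M}$ be independent copies of $(U,O)$. Let $\bU$ be the list of the $U^{(m)}$ and $Y$ the unordered set of the $O^{(m)}$. Then
\begin{equation}\label{eq:one}
I(Y;\bU)\le MI(U;O)-\log M!+M\varepsilon,\qquad I(Y;\bU)\le M\delta,
\end{equation}
and
\begin{equation}\label{eq:rcu}
\PP\big(\,p(O^{(1)}\mid U^{(m)})\ge p(O^{(1)}\mid U^{(1)})\text{ for some }m\ne1\,\big)\le2\varepsilon .
\end{equation}
\end{lem}
\begin{proof}
The labeled list of measurements is equivalent to $(Y,\sigma)$, where the sorting permutation $\sigma$ is uniform and independent of $Y$. By the chain rule,
\[
MI(U;O)=I(Y;\bU)+\log M!-H(\sigma\mid\bU,Y).
\]
Reveal the points of agents $M,M-1,\dots,1$ in turn. When agent $j$ is reached, the set $\{O^{(1)},\dots,O^{(j)}\}$ is known. Give each point $o$ of this set a probability proportional to $e^{\iota(U^{(j)},o)}$. Entropy is at most cross-entropy, so this step contributes at most
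\[
\E\log\Big(1+e^{-\iota(U^{(j)},O^{(j)})}\sum_{i<j}e^{\iota(U^{(j)},O^{(i)})}\Big)\le\E\log\big(1+(j-1)e^{-\iota}\big)
\]
to $H(\sigma\mid\bU,Y)$. Here we used Jensen's inequality and the fact that each summand has mean one given agent $j$. The first bound in \eqref{eq:one} follows. The second follows from
\[
I(Y;\bU)\le\sum_{j=1}^M\E\log\frac{e^\iota+j-1}{j}\le\sum_{j=1}^M\E\log\Big(1+\frac{e^\iota}{j}\Big)\le M\delta .
\]
Given agent 1, the mean of $p(O^{(1)}\mid U^{(m)})$ is $p(O^{(1)})$ for $m\neq1$. Markov's inequality and a union bound show that the probability in \eqref{eq:rcu} is at most $\E\min(1,Me^{-\iota})\le\varepsilon/\log2$.
\end{proof}

\begin{lem}\label{lem:gauss}
For any pair and $0<\lambda\le1/2$,
\begin{equation}\label{eq:chernoff}
\varepsilon\le\lambda^{-1}M^{\lambda}\,\E e^{-\lambda\iota},\qquad \delta\le2\lambda^{-1}M^{-\lambda}\,\E e^{\lambda\iota}.
\end{equation}
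If the pair is jointly Gaussian, with mutual information $\cI$ and squared canonical correlations summing to $\cV$, then
\begin{equation}\label{eq:mgf}
\E e^{s\iota}\le\exp(s\cI+s^2\cV)\qquad\text{for }|s|\le1/2 .
\end{equation}
With $\lambda=\Delta/(2\cV+2\Delta)$, these bounds give $\varepsilon\le2\theta$ if $\log M<\cI$, and $\delta\le4\theta$ if $\log M>\cI$.
\end{lem}
\begin{proof}
The bounds \eqref{eq:chernoff} follow from $\log(1+x)\le x^\lambda/\lambda$ and $\int_0^1u^{-\lambda}du\le2$. In canonical coordinates, $\iota=\cI+\frac12\sum_j\rho_j(a_j^2-b_j^2)$ with independent standard Gaussians $a_j,b_j$. Hence $\E e^{s\iota}=e^{s\cI}\prod_j(1-s^2\rho_j^2)^{-1/2}$, which gives \eqref{eq:mgf}. For the stated $\lambda$, we have $\lambda^{-1}=2(1+\cV/\Delta)$ and $-\lambda\Delta+\lambda^2\cV\le-\lambda\Delta/2$.
\end{proof}

From now on, $\iota$, $\varepsilon$ and $\delta$ refer to the pair $(O_{<0},O_0)$, and $\lambda$ has the value in Lemma~\ref{lem:gauss}. The next lemma says that below capacity, past labels are nearly useless for predicting the next snapshot. It plays the role that relative entropy bounds on predictors play in filter stability~\cite{ClaOco99}.

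\begin{lem}\label{lem:labels}
$I(Y_0;Y_{<0})\ge M\cI-\log M!$ and $I(Y_0;\bO_{<0}\mid Y_{<0})\le M\varepsilon$.
\end{lem}
\begin{proof}
The relative entropy of the law of $\bO_{1:T}$ from the product of its $T$ marginals is $M\sum_tI(O_t;O_{1:t-1})$. Under that product, the sorting permutations are uniform given $Y_{1:T}$. They therefore contribute at most $T\log M!$ in the chain rule, and
\begin{equation}\label{eq:tc}
\sum_{t=1}^TI(Y_t;Y_{1:t-1})\ge\sum_{t=1}^T\big(MI(O_t;O_{1:t-1})-\log M!\big).
\end{equation}
Each term on the left is at most $I(Y_0;Y_{<0})$, and $I(O_t;O_{1:t-1})\to\cI$. This proves the first claim. Since $Y_{<0}$ is a function of $\bO_{<0}$, the second quantity equals $I(Y_0;\bO_{<0})-I(Y_0;Y_{<0})$. The first claim and \eqref{eq:one} bound it by $M\varepsilon$.
\end{proof}

The last lemma shows that a snapshot has essentially one explanation by well-separated predictions. In it, $m$ denotes a uniformly random index, independent of everything else.

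\begin{lem}\label{lem:unique}
Let $p_1,\dots,p_M$ and $q_1,\dots,q_M$ be random probability densities, measurable with respect to a $\sigma$-field $\cF$. Let $\bO$ and $\bO'$ be random lists with $O^{(j)}=O'^{(\pi(j))}$ for all $j$, where $\pi$ is a random permutation. Assume:

(i) the conditional laws of $\bO$ and $\bO'$ given $\cF$ have expected relative entropy at most $2Ma^2$ from $\bigotimes_jp_j$ and $\bigotimes_iq_i$, respectively;

(ii) there is an $\cF$-measurable decoding rule $D$ with $\PP(D(O^{(m)})\ne\pi(m))\le b$.

Then $\E\,\TV(p_m,q_{\pi(m)})\le12(a+b)$.
\end{lem}
\begin{proof}
Apply Marton's inequality conditionally on $\cF$, and then Jensen's inequality. This gives lists $\bar\bO$ and $\bar\bO'$ with conditional laws $\bigotimes_jp_j$ and $\bigotimes_iq_i$, which differ from $\bO$ and $\bO'$ in an expected fraction at most $a$ of their entries.

Put $D_j=D(\bar O^{(j)})$ and $c=a+b$. The number $N$ of indices with $D_j\ne\pi(j)$ has mean at most $cM$. Because $\pi$ is a permutation, the list $(D_j)$ misses at most $N$ values in $\{1,\dots,M\}$, and at most $2N$ indices share their value with another index.

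Given $\cF$, the $D_j$ are independent. Let $(D_j^*)$ be a conditionally independent copy of this list. If $D_m^*\ne D_m$, one of two events occurs.
\begin{itemize}
\item $D_m^*=D_j$ for some $j\ne m$. Replacing $D_m^*$ by $D_m$ does not change the probability of this event, so it is at most $2c$.
\item $D_m^*$ is a value missed by $(D_j)$. The number of such indices is at most the number of values missed by $(D_j)$ plus the number of repeats in $(D_j^*)$. The number of repeats equals the number of values missed by $(D_j^*)$. So this probability is also at most $2c$.
\end{itemize}
Let $\hat\pi(j)$ be the most likely value of $D_j$ given $\cF$. Then $\PP(D_m\ne\hat\pi(m))\le\PP(D_m\ne D_m^*)\le4c$, and hence $\PP(\pi(m)\ne\hat\pi(m))\le5c$.

Since $\hat\pi$ is $\cF$-measurable, $\bar O^{(j)}$ and $\bar O'^{(\hat\pi(j))}$ form a conditional coupling of $p_j$ and $q_{\hat\pi(j)}$. They are equal unless $\hat\pi(j)\ne\pi(j)$, or $\bar O^{(j)}\ne O^{(j)}$, or $\bar O'^{(\pi(j))}\ne O'^{(\pi(j))}$. Thus $\E\,\TV(p_m,q_{\hat\pi(m)})\le5c+2a$. Replacing $\hat\pi$ by $\pi$ costs at most $5c$ more.
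\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}
\label{app:above}

Part (d) follows from $I(Y_0;Y_{<0})\le I(Y_0;\bO_{<0})\le M\delta$ and Lemma~\ref{lem:gauss}. For the other parts we give each agent a weak auxiliary sensor, a perturbation idea familiar from~\cite{Mon08}.

\textbf{Auxiliary sensor:}
Let $\tilde O_t=(O_t,B_t)$ be a stationary extension of the measurement process, independent across agents. Denote the corresponding quantities by $\tilde Y_t,\tilde\iota,\tilde\delta$. We claim that
\begin{equation}\label{eq:sensor}
I(B_0;Y\mid O_0)\le\tilde\delta .
\end{equation}
By \eqref{eq:one}, the relative entropy of the law of $\tilde Y_{1:T}$ from the product of its marginals is
\[
\sum_tI(\tilde Y_t;\tilde Y_{1:t-1})\le TM\tilde\delta .
\]
Sort $Y_t$ as $o_{t,1},\dots,o_{t,M}$, and let $B_{t,i}$ be the reading attached to $o_{t,i}$. Under the product of the marginals, these readings are independent given $Y_{1:T}$, with laws $p(\cdot\mid o_{t,i})$. The chain rule and superadditivity give
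\[
\sum_{t,i}\E\,\KL\big(\mathrm{law}(B_{t,i}\mid Y_{1:T})\,\big\|\,p(\cdot\mid o_{t,i})\big)\le TM\tilde\delta .
\]
By exchangeability of the agents, the left side equals $M\sum_tI(B_t;Y_{1:T}\mid O_t)$. For $L<t\le T-L$, the $t$-th term of this sum is at least $I(B_0;Y_{-L:L}\mid O_0)$. Letting $T\to\infty$ and then $L\to\infty$ proves \eqref{eq:sensor}.

\textbf{Part (a):}
Let $v=\Var(Z\mid O_0)$, which we may assume positive. Take $B_t=Z_t+N_t$, where $Z_t$ is the time shift of $Z$ and the $N_t\sim\cN(0,v)$ are independent of everything else. Then
\[
h(\tilde O_0)=h(O_0)+\tfrac12\log(4\pi ev),\qquad h(\tilde O_{1:T})\ge h(O_{1:T})+\tfrac T2\log(2\pi ev).
\]
The information $\cI$ is the marginal entropy minus the entropy rate, so $\tilde\cI\le\cI+\frac12\log2$.

Enlarging both the present and the past cannot decrease any ordered canonical correlation. Hence $\tilde\rho_j\ge\rho_j$, where $\rho_{d+1}=0$. Since $-\log(1-x)$ has derivative at least one on $[0,1)$, we get $\tilde\cV-\cV\le2(\tilde\cI-\cI)\le\log2$. Passing to $\tilde O$ therefore multiplies the bound \eqref{eq:mgf} at $s=\lambda$ by at most $\sqrt2$, and $\tilde\delta\le4\sqrt2\,\theta\le6\theta$.

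Let $w=\E\,\Var(Z\mid O_0,Y)$. The Gaussian maximum entropy bound gives $h(B_0\mid O_0,Y)\le\frac12\log(2\pi e(v+w))$. By \eqref{eq:sensor}, $\frac12\log\frac{2v}{v+w}\le6\theta$. Thus $w\ge(2e^{-12\theta}-1)v\ge(1-24\theta)v$. The matrix inequality is the case $Z=\ell^TX_0$ for all vectors $\ell$.

\textbf{Part (b):}
Given the measurements, let the $B_t$ be independent Bernoulli variables with means $\frac14+\frac12f(O_{\le t})$. Past readings depend only on past measurements and independent coins, so
\[
\tilde\iota=\iota+\log\frac{p(B_0\mid O_{\le0})}{p(B_0\mid O_0)}\le\iota+\log3 .
\]
By \eqref{eq:chernoff}, $\tilde\delta\le4\sqrt3\,\theta\le7\theta$. By Pinsker's inequality, the left side of \eqref{eq:sensor} is at least $\frac12\E(\E[f\mid O_0,Y]-\E[f\mid O_0])^2$.

\textbf{Part (c):}
Partition $\mathbb R^d$ into small cubes, and let $\phi$ assign an independent fair sign to each cube. For fixed $\phi$ and any estimator $\hat O$, part (b) with $f=(1+\phi(O_{-k}))/2$ gives
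\[
\E[\phi(\hat O)\phi(O_{-k})]\le\big\|\E[\phi(O_{-k})\mid O_0,Y]\big\|_{L^2}\le2\sqrt{14\theta}+\big\|\E[\phi(O_{-k})\mid O_0]\big\|_{L^2}.
\]
Now average over $\phi$. The left side becomes the probability that $\hat O$ and $O_{-k}$ share a cube, which is at least $\PP(\hat O=O_{-k})$. The mean square of the last term is the probability that two conditionally independent copies of $O_{-k}$ given $O_0$ share a cube. It tends to zero with the cube size, because the conditional law has a density. Finally, $2\sqrt{14}<8$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:below}}
\label{app:below}

Here $\varepsilon\le2\theta$. Part (d) follows from Lemma~\ref{lem:labels} and the first bound in \eqref{eq:one}. For the other parts, rescale the measurements so that $S$ is the identity.

\textbf{A posterior draw:}
Fix $k\ge0$. Draw $\bO'_{\le k}$ from the conditional law of $\bO_{\le k}$ given $Y_{\le k}$, conditionally independently of the true population. We call its $M$ sequences \emph{tracks}. The tracks have the same law and the same snapshots as the agents. Let $z_s'^{(i)}$ be the Kalman prediction along track $i$, and define permutations $\pi_s$ by $O_s^{(j)}=O_s'^{(\pi_s(j))}$.

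For $0\le s\le k$,
\begin{align}
I(\bO_{s:k};\bO'_{<s}\mid\bO_{<s})
&=I(Y_{s:k};\bO'_{<s}\mid\bO_{<s})
\le I(Y_{s:k},\bO_{<s};\bO'_{<s}\mid Y_{<s})\nonumber\\
&=I(Y_{s:k};\bO'_{<s}\mid Y_{<s})
=I(Y_{s:k};\bO_{<s}\mid Y_{<s})\nonumber\\
&\le\sum_{t=s}^kI(Y_t;\bO_{<t}\mid Y_{<t})\le2Ma^2,\qquad a:=\sqrt{(k+1)\theta}.\label{eq:replica}
\end{align}
The first two equalities use conditional independence given $Y_{\le k}$, and the third uses equality in law. The last step is Lemma~\ref{lem:labels}. The same bound holds with agents and tracks exchanged.

\textbf{Part (a):}
Apply Lemma~\ref{lem:unique} at time $s$, with $\cF$ generated by $(\bO_{<s},\bO'_{<s})$, $p_j=\cN(z_s^{(j)},I)$ and $q_i=\cN(z_s'^{(i)},I)$. Assumption (i) follows from \eqref{eq:replica}. Assumption (ii) holds with $D(o)=\arg\max_iq_i(o)$ and $b=4\theta$, by \eqref{eq:rcu} applied to the tracks. The expected total variation distance is therefore at most $\min(1,12a+48a^2)\le16a$. Since $\TV(\cN(z,I),\cN(z',I))\ge\frac13\min(1,|z-z'|)$, we obtain
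\begin{equation}\label{eq:close}
\frac1M\sum_{j=1}^M\E\min\big\{1,|z_s'^{(\pi_s(j))}-z_s^{(j)}|\big\}\le48a,\qquad0\le s\le k .
\end{equation}
All terms of the sum are equal by exchangeability. Part (a) follows on taking $k=0$ and letting $\hat z$ be the prediction along the track through the marked point.

\textbf{Part (b):}
Let $k\ge1$, and shift time so that the marked point lies in $Y_k$. The estimator follows the track through this point back to time $0$. The \emph{itinerary} of track $i$ is the list of agents $m_s=\pi_s^{-1}(i)$, $0\le s\le k$. Call an itinerary \emph{switching} if $m_0\ne m_k$. The error probability is the expected fraction of tracks with a switching itinerary. Put $r=\theta^{1/4}$. We may assume $r\le1/4$, since otherwise $\eta_k>1$.

Let $\cF$ be generated by $(\bO_{<0},\bO'_{<0})$. By \eqref{eq:replica} and Marton's inequality, there is an array $\bar\bO_{0:k}$ with two properties. Given $\cF$, it continues the true pasts with independent standard Gaussian innovations $\bar e_s^{(j)}$. The expected fraction of agents with $\bar O^{(j)}_{0:k}\ne O^{(j)}_{0:k}$ is at most $a$. Let $\bar z_s^{(j)}$ be the Kalman predictions in this array.

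Fix a track $i$. For any list $(m_0,\dots,m_k)$, let $\zeta_s$ be the Kalman prediction computed from $O'^{(i)}_{<0}$ followed by $\bar O_0^{(m_0)},\dots,\bar O_{s-1}^{(m_{s-1})}$. Call the list a \emph{shadow} of $i$ if for all $0\le s\le k$
\begin{equation}\label{eq:shadow}
|\zeta_s-\bar z_s^{(m_s)}|\le r\qquad\text{and}\qquad|\bar z_s^{(j)}-\bar z_s^{(m_s)}|>2\ \text{ for all }j\ne m_s .
\end{equation}
We show that most itineraries are shadows and that switching shadows are rare.

\emph{Most itineraries are shadows.} Suppose that another prediction lies within distance $2$ of an agent's prediction. Then the agent's measurement is at least as close to that other prediction with conditional probability at least $\PP(\cN(0,1)\ge1)>1/7$. The array $(\bO_{<0},\bar\bO_{0:k})$ has the law of the true population. By \eqref{eq:rcu}, at each time the expected fraction of agents violating the second condition in \eqref{eq:shadow} is at most $28\theta$.

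If the coupling alters no agent on the itinerary of $i$, then $\zeta_s=z_s'^{(i)}$ and $\bar z_s^{(m_s)}=z_s^{(m_s)}$. The first condition is then controlled by \eqref{eq:close} and Markov's inequality. Since $i\mapsto m_s$ is a bijection for each $s$, the expected fraction of tracks whose itinerary is not a shadow is at most
\begin{equation}\label{eq:notshadow}
(k+1)\,(a+48a/r+28\theta)\le49(k+1)^{3/2}r\le70\cdot2^kr .
\end{equation}

\emph{Switching shadows are rare.} Condition on $\cF$. At $s=0$, condition \eqref{eq:shadow} involves only $\cF$ and leaves at most one possible agent $m_0$. Choose a unit vector $u$ with $|G_ku|=\|G_k\|$. Condition further on all the innovations except the standard Gaussian coordinate $\tau=u^T\bar e_0^{(m_0)}$. Agents other than $m_0$ do not depend on $\tau$.

For a fixed switching list, $\zeta_s-\bar z_s^{(m_s)}$ is affine in $\tau$. Call its slope $w_s$, so that $w_0=0$. The innovation along the list is
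\[
\bar O_s^{(m_s)}-\zeta_s=\bar e_s^{(m_s)}-(\zeta_s-\bar z_s^{(m_s)}).
\]
It has slope $u$ at $s=0$ and slope $-w_s$ for $s\ge1$. By \eqref{eq:wold},
\[
w_s=\mathbf 1\{m_s\ne m_0\}\,G_su-\sum_{j=1}^{s-1}G_jw_{s-j},\qquad1\le s\le k .
\]
The slopes thus depend only on the \emph{pattern} $\{s:m_s=m_0\}$. Since $m_k\ne m_0$, the equation for $s=k$ shows that $\omega:=\max_s|w_s|\ge g_k$.

Fix a pattern, and let $\Theta$ be the set of $\tau$ for which a switching shadow with this pattern exists. Take $\tau,\tau'\in\Theta$, with shadows $(m_s)$ and $(m_s')$.
\begin{itemize}
\item If the two lists are equal, the first condition in \eqref{eq:shadow} gives $\omega|\tau-\tau'|\le2r$.
\item Otherwise, let $s$ be the first index where they differ. The patterns agree, so neither $m_s$ nor $m_s'$ is $m_0$. The predictions of these two agents are then constant in $\tau$ and more than $2$ apart. The affine function $\zeta_s$ is the same for both lists and has slope $w_s$. Hence $\omega|\tau-\tau'|\ge2-2r>1$.
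\end{itemize}
Every interval of length $1/\omega$ therefore meets $\Theta$ in a set of diameter at most $2r/\omega$. With $\varphi$ the standard Gaussian density,
\[
\PP(\tau\in\Theta)\le\frac{2r}\omega\cdot2\sum_{j\ge0}\varphi(j/\omega)\le\frac{2r}{\omega}\big(2\varphi(0)+\omega\big)\le2r(1+1/g_k).
\]
There are at most $2^{k-1}$ patterns. Summing over them and adding \eqref{eq:notshadow} proves (b).

\textbf{Part (c):}
Applying the estimator of the previous measurement $L$ times identifies $O_{-L:0}$ with error probability at most $L\eta$. Fix a vector $\ell$, and let
\[
Z=\ell^T\big(\E[X_0\mid O_{-L:0}]-\E[X_0\mid O_0]\big).
\]
This is a centered Gaussian variable with variance at most $v=\ell^T\Sigma_0\ell$. A conditionally independent copy $Z'$ given $(O_0,Y_{\le0})$ differs from $Z$ with probability at most $2L\eta$. Also $\E(Z-Z')^4\le16\,\E Z^4\le48v^2$. By the Cauchy--Schwarz inequality,
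\[
\E\,\Var(Z\mid O_0,Y_{\le0})=\tfrac12\E(Z-Z')^2\le\tfrac12\sqrt{96L\eta}\;v\le5\sqrt{L\eta}\;v .
\]
Let $\hat x=\E[X_0\mid O_{\le0}]$. The residual $X_0-\hat x$ is independent of $\bO_{\le0}$. Hence $\ell^T(\mathsf E^f-\Sigma_\infty)\ell$ is the least mean squared error in estimating $\ell^T\hat x$ from $(O_0,Y_{\le0})$. The estimate $\ell^T\E[X_0\mid O_0]+\E[Z\mid O_0,Y_{\le0}]$ has mean squared error at most $2\ell^T(\Sigma_L-\Sigma_\infty)\ell+10\sqrt{L\eta}\,v$. This proves (c). \hfill$\blacksquare$

\textbf{Proof of Remark~\ref{rem:general}:}
Let $\varepsilon_t$ be the $t$-th term in the definition of $\bar\varepsilon$, and define $a_t\ge0$ by $2Ma_t^2=I(Y_t;\bO_{1:t-1}\mid Y_{1:t-1})$. Inequalities \eqref{eq:one} and \eqref{eq:tc} use neither stationarity nor Gaussianity, and together they give $2\sum_ta_t^2\le T\bar\varepsilon$. For each $t$, draw tracks from the posterior given $Y_{1:t}$. The computation in \eqref{eq:replica} and the bound \eqref{eq:rcu} verify the assumptions of Lemma~\ref{lem:unique} for the predictive densities, with $a=a_t$ and $b=2\varepsilon_t$. Averaging over $t$ and using Jensen's inequality gives the claim. \hfill$\blacksquare$

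\subsection{Proof of Theorem~\ref{thm:cgfb}}
\label{app:cgfb}

\textbf{Part (a):}
List each snapshot in an independent uniformly random order. The data then have the standard Gaussian law $\gamma$ on $\mathbb R^{MTd}$. Let $F$ be the density that they would have if generated by $M$ agents with law $p^*$. It is a mixture of centered Gaussians whose precision matrices are coordinate permutations of $I_M\otimes\Gamma^{-1}$.

The product over all agents of the factors $y_t/\xi_t$ in \eqref{eq:pstar} depends only on the snapshots. So $p$ and $p^*$ have the same posterior kernel, and this kernel maps $F$ to $(p^*)^{\otimes M}$. Data processing and superadditivity give
\[
M\,\KL(\nu\|p^*)\le\KL(\gamma\|F).
\]
Lemmas~\ref{lem:one} and~\ref{lem:gauss} bound the relative entropy in the opposite direction. With informations computed under $p^*$,
\[
\KL(F\|\gamma)=\sum_tI(Y_t;Y_{1:t-1})\le4\theta MT .
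\]
We reverse it by a semiconvexity argument in the spirit of~\cite{OttVil00}. Talagrand's inequality gives $Z\sim\gamma$ and $Z^*\sim F$ with $\E|Z-Z^*|^2\le8\theta MT$. The function $\log F+\frac\kappa2|\cdot|^2$ is a log-sum-exp of convex functions, and so is convex. Hence
\[
\log F(Z)\ge\log F(Z^*)+\nabla\log F(Z^*)^T(Z-Z^*)-\tfrac\kappa2|Z-Z^*|^2 .
\]
Convexity of Fisher information gives $\E|\nabla\log F(Z^*)|^2\le M\tr\,\Gamma^{-1}\le\kappa dMT$. Therefore
\[
\KL(\gamma\|F)=-h(Z)-\E\log F(Z)\le h(Z^*)-h(Z)+MT\big(\sqrt{8\kappa d\theta}+4\kappa\theta\big).
\]
The coordinates of $Z^*$ have unit variance, so $h(Z^*)\le h(Z)$. This proves (a).

\textbf{Part (b):}
Let $\Lambda(\mathbf o)=\log\big(p^*(\mathbf o)/\prod_ty_t(o_t)\big)$. The measurements of the sampled trajectory form one of $M^T$ tuples of data points, each of which has law $\prod_ty_t$. Thus $\E_\nu e^\Lambda\le M^T$, and $\E_\nu\Lambda\le T\log M$.

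Let $1+x_j$ be the eigenvalues of $\Gamma$, so that $\sum_jx_j=0$, and put $\psi(x)=x-\log(1+x)$. Under $p^*$,
\[
\Lambda=T\bar\cI+\tfrac12\sum_jx_j(a_j^2-1),\qquad T\bar\cI=\tfrac12\sum_j\psi(x_j),
\]
with independent standard Gaussians $a_j$. For $0\le s\le1$ and $-1<x\le\kappa-1$,
\[
\psi(sx)=s^2\int_0^x\frac{u\,du}{1+su}\le s^2\kappa\,\psi(x).
\]
So $\log\E_{p^*}e^{-s(\Lambda-T\bar\cI)}=\frac12\sum_j\psi(sx_j)\le s^2\kappa T\bar\cI$. The variational formula for relative entropy gives
\[
\KL(\nu\|p^*)\ge sT(\bar\cI-\log M)-s^2\kappa T\bar\cI .
\]
Taking $s=(\bar\cI-\log M)/(2\kappa\bar\cI)$ proves (b). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:copies}}
\label{app:copies}

Taking $n$ copies multiplies $\cI$ and $\cV$ by $n$, leaves each $g_k$ unchanged, and replaces $\Sigma_L$ by $I_n\otimes\Sigma_L$. For $\varrho\ne\cI$, the quantity $\theta$ decays exponentially in $n$. Part (a) follows from Theorem~\ref{thm:above}.

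For (b), choose finitely many lags $k$ with $G_k\ne0$ and greatest common divisor one. Choose $N$ such that $N$ and $N+1$ are both sums of these lags, with repetition allowed. Draw tracks from the posterior given $Y_{\le0}$. At any time $t\le0$, the true links of lag $k$ and the drawn ones each disagree with the estimator of Theorem~\ref{thm:below}(b) on an expected fraction at most $\eta_k$ of the points. So the draw puts $O_t$ and $O_{t-k}$ on one track with probability at least $1-2\eta_k$. Chaining a bounded number of such links joins both $O_0$ and $O_{-1}$ to $O_{-N-1}$. Hence $O_{-1}$ is identified with error probability tending to zero. Apply Theorem~\ref{thm:below}(c), letting first $n\to\infty$ and then $L\to\infty$.

For (c), equation \eqref{eq:wold} shows that measurements in different residue classes of time modulo $k_0$ are independent. Permuting the agents within the class of $-1$ preserves both the joint law and the data $(O_0,Y)$. Given these data, $O_{-1}$ is therefore uniform on $Y_{-1}$. \hfill$\blacksquare$

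\end{document}
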